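# Smoothed Rank Functions without Spurious Local Maxima under Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smoothed rank methods recover a low-rank matrix by maximizing $F_\delta(X)=\sum_i f(\sigma_i(X)/\delta)$ over an affine set, where the kernel $f$ approximates the Kronecker delta function. In this paper, we ask for which kernels and constraints every local maximum is global, whatever the data. For matrix completion on a connected pattern, other than a single observed row and column, two conditions are together necessary and sufficient. The missing entries must form one rectangular block and, up to scale, $f'(x)$ must be proportional to $x/(x^4+\beta x^2+1)$ with $\beta>-2$. No smoothness of $f$ is assumed. This family contains $1/(1+x^2)$ and excludes the Gaussian kernel. When both conditions hold, the maximizer is obtained from one generalized eigenvalue problem.

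The same classification is proved for arbitrary affine constraints when enough fully measured rows and columns are present. Furthermore, when the missing entries form a triangle, maximizing $F_\delta$ with the kernel $1/(1+x^2)$ is shown to be NP-hard, although the rank itself can then be minimized in polynomial time.

## I. Introduction

Collaborative filtering, system identification, and sensor localization all lead to the search for a matrix of least rank in an affine set [1], [2]. This problem is called affine rank minimization (ARM). When the constraints prescribe some of the entries, it is called matrix completion (MC). The missing entries are often structured. For example, merging two data sets may leave a missing block [3], and subjects who leave a study produce a missing staircase [4].

ARM is NP-hard in general, so the rank is usually replaced with a surrogate, such as the nuclear norm [1] or the log-determinant [5], [6]. Malek-Mohammadi, Babaie-Zadeh, Amini, and Jutten [7], building on the smoothed $\ell_0$ method [8], proposed the smoothed rank function (SRF). They allow a large class of kernels, give $e^{-x^2/2}$, $1-\tanh(x^2/2)$, and $1/(1+x^2)$ as examples, and implement the first. Other bounded surrogates appear in [9]. The convergence theorem of [7] treats all kernels alike, because it assumes that every smoothed problem is solved globally. A gradient method, however, may stop at a spurious local maximum, that is, one which is not global.

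Earlier results on such points give sufficient conditions or particular examples. Mohimani et al. [10] prove local concavity for a specially chosen kernel in the vector case. Olsson et al. [11] separate the stationary points of one regularizer under a restricted isometry condition. Closest to our question, Xin and Wipf [12] construct a non-separable cost without spurious minima on a class of rank-one problems, and show that sums of penalties on the singular values do not share its guarantee. For factorized formulations, benign landscapes are known under random sampling or restricted isometry type assumptions [13], [14], and patterns with many spurious solutions are also known [15]. To our knowledge, it has not been asked exactly which kernels and constraints exclude spurious maxima.

In this work, we answer this question. The absence of spurious maxima for a $3\times2$ matrix with one missing entry forces the kernel to satisfy an addition formula, and the solutions of this formula form a one-parameter family. These kernels then handle a missing block of any size, and no other connected pattern. A block is also the classical solvable case for norm-minimal completion [16], [17] and for the smallest rank-reducing perturbation [18]. Our positive result combines a Schur complement identity with Fan's maximum principle [19]. The last step in solving the addition formula is a standard argument for functional equations [20].

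Section II formulates the problem, and Section III introduces the exceptional kernels and solves the block case. Section IV proves the classification. Section V gives an example and treats staircase patterns, and Section VI concludes the paper.

## II. Problem Formulation

Let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear, with null space $\mathcal N$, and let $n=\min(n_1,n_2)$. Given the measurements of a matrix $X_0$, the smoothed problem is
$$\max_X\ F_\delta(X)=\sum_{i=1}^n f\big(\sigma_i(X)/\delta\big)\quad\text{subject to}\quad X\in X_0+\mathcal N. \tag{1}$$

**Assumption 1.** The kernel $f$ is even, continuous, and strictly decreasing on $[0,\infty)$, with $f(0)=1$ and $f(x)\to0$ as $x\to\infty$.

Every kernel admitted in [7] satisfies this assumption. So do non-smooth kernels such as $e^{-|x|}$ and $1/(1+|x|)$.

**Definition 1.** The pair $(f,\mathcal N)$ is *benign* if, for every $X_0$ and $\delta>0$, every local maximizer of (1) is a global maximizer.

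Since all data are allowed, we may take $\delta=1$, and replacing $f(x)$ with $f(x/s)$ changes nothing. It is convenient to write
$$g=1-f,\qquad h(t)=g(\sqrt t),\qquad G(X)=\sum_i g(\sigma_i(X))=n-F_1(X).$$

**Definition 2.** A *well* is a bounded, relatively open set $O\subset X_0+\mathcal N$ with $\min_{\bar O}G<\min_{\partial O}G$. It is a *trap* if, in addition, $\inf_{X_0+\mathcal N}G<\min_{\bar O}G$. We say that $\mathcal N$ has a trap if one exists for some $X_0$.

A trap contains a spurious local maximizer of $F_1$. Wells and traps survive perturbations of $G$ that are uniformly small on bounded sets. In particular, a trap persists on an open set of data.

A subspace is a *block* if it consists of all matrices whose columns lie in one given subspace and whose rows lie in another. In MC, $\mathcal N$ consists of the matrices supported on the missing entries. It is a block exactly when these entries form a submatrix.

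A pattern is *connected* if the observed entries, viewed as edges, connect all rows and columns. This is necessary even for unique completion of a generic rank-one matrix. A pattern is a *staircase* if the sets of observed positions in its columns are totally ordered by inclusion. It is a *hook* if the observed entries are exactly one row and one column.

Four small patterns will be used, where $\bullet$ marks an observed entry:
$$\Omega_1=\begin{bmatrix}\bullet&?\\ \bullet&\bullet\end{bmatrix},\quad
\Omega_2=\begin{bmatrix}\bullet&?\\ \bullet&\bullet\\ \bullet&\bullet\end{bmatrix},\quad
\Omega_3=\begin{bmatrix}\bullet&?&\bullet\\ ?&\bullet&\bullet\end{bmatrix},\quad
\Omega_4=\begin{bmatrix}\bullet&?&?\\ \bullet&\bullet&?\\ \bullet&\bullet&\bullet\end{bmatrix}.$$

## III. The Exceptional Kernels

### A. The main idea

For fixed $z$, the determinant $\det(zI+X^TX)$ is a quadratic polynomial in any single entry of $X$. A ratio of two positive quadratics has no spurious local maximum. This suggests kernels for which $F_1$ depends on the determinant at only two values of $z$.

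**Definition 3.** For $\beta>-2$, let
$$\phi_\beta(x)=c_\beta\int_{x^2}^\infty\frac{dt}{t^2+\beta t+1}, \tag{2}$$
where $c_\beta$ makes $\phi_\beta(0)=1$. A kernel is *exceptional* if it equals $\phi_\beta(x/s)$ for some $\beta>-2$ and $s>0$.

Factoring $t^2+\beta t+1=(t+z)(t+1/z)$ gives
$$\phi_\beta(x)=\begin{cases}
\dfrac{1}{2\ln z}\ln\dfrac{x^2+z}{x^2+1/z}, & \beta>2,\ z>1,\\[2mm]
1/(1+x^2), & \beta=2,\ z=1,\\[1mm]
\theta^{-1}\arg(x^2+z), & |\beta|<2,\ z=e^{\mathrm i\theta},\ 0<\theta<\pi.
\end{cases} \tag{3}$$
All of these kernels are analytic and belong to the class of [7].

### B. Closed-form solution for a missing block

After orthogonal changes of rows and columns, the feasible matrices for a block have the form
$$X=\begin{bmatrix}A&B\\ C&Z\end{bmatrix}=[\,N\ \ EW\,],\qquad
N=\begin{bmatrix}A\\ C\end{bmatrix},\quad
E=\begin{bmatrix}B&0\\0&I_p\end{bmatrix},\quad
W=\begin{bmatrix}I_k\\ Z\end{bmatrix},$$
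where $Z\in\mathbb R^{p\times k}$ is free. For $z\notin(-\infty,0]$, define
$$K(z)=z\,\mathrm{diag}(I_k,0_p)+zE^T(zI+NN^T)^{-1}E. \tag{4}$$
With $z$ as in (3), define real symmetric matrices $P,S$ and a function $\psi$ as follows.

| Case | Matrices | $\psi(\lambda)$ |
|---|---|---|
| $\beta>2$ | $P=K(1/z)$, $S=K(z)$ | $\ln\lambda/(2\ln z)$ |
| $\beta=2$ | $P=K(1)$, $S=K'(1)$ | $\lambda$ |
| $-2<\beta<2$ | $P+\mathrm iS=e^{-\mathrm i\theta/2}K(z)$ | $\theta^{-1}\arctan\lambda$ |

The matrix $K(z)$ is positive definite for $z>0$, because $E$ is injective on vectors whose first $k$ entries vanish. In the third case, $z$ and $z/(z+s)$, $s\ge0$, have arguments in $[0,\theta]$. They therefore have positive real parts after rotation by $-\theta/2$. Thus $P\succ0$ in all three cases.

**Theorem 1.** *If $f$ is exceptional and $\mathcal N$ is a block, then $(f,\mathcal N)$ is benign. For $f=\phi_\beta$ and $\delta=1$, the local maximizers are exactly the matrices with $Z=W_2W_1^{-1}$. Here the columns of $\begin{bmatrix}W_1\\W_2\end{bmatrix}$ are eigenvectors of $Sw=\lambda Pw$ for the $k$ largest eigenvalues, and the $k\times k$ matrix $W_1$ is invertible.*

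*Proof.* Taking a Schur complement and using $I-N(zI+N^TN)^{-1}N^T=z(zI+NN^T)^{-1}$, we obtain
$$\det(zI+X^TX)=\det(zI+N^TN)\,\det\big(W^TK(z)W\big). \tag{5}$$
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $(W^TPW)^{-1}W^TSW$. Then
$$F_1(X)=\text{const}+\sum_{i=1}^k\psi(\lambda_i), \tag{6}$$
with a constant independent of $Z$. For $\beta>2$, this follows by dividing (5) at $z$ by (5) at $1/z$. For $\beta=2$, it follows by differentiating the logarithm of (5) at $z=1$. For $|\beta|<2$, take arguments in (5); the ambiguous multiple of $2\pi$ is constant by continuity.

The right side of (6) depends only on the range of $W$. These ranges form an open set of $k$-dimensional subspaces of $\mathbb R^{k+p}$. Hence a local maximizer in $Z$ is a local maximizer among all such subspaces.

Choose a $P$-orthonormal basis whose first $k$ vectors span this subspace, and partition $S$ accordingly. Moving to the range of $\begin{bmatrix}I\\Y\end{bmatrix}$ changes (6) by
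$$2\,\mathrm{tr}\big(\psi'(S_{11})S_{12}Y\big)+O(\|Y\|^2).$$
As $\psi'>0$, we must have $S_{12}=0$.

Suppose that an eigenvalue $\lambda$ of $S_{11}$ were smaller than an eigenvalue $\mu$ of $S_{22}$. Rotating the first eigenvector toward the second by an angle $\alpha$ would replace $\lambda$ with $\lambda+(\mu-\lambda)\sin^2\alpha$ and leave the other $\lambda_i$ unchanged. This would increase (6). Therefore, the subspace belongs to the $k$ largest eigenvalues. By Cauchy interlacing, every such subspace is a global maximizer. ∎

If no choice of eigenvectors makes $W_1$ invertible, there is no local maximizer at all. For small $\delta$, this cannot happen in the usual recovery setting.

**Corollary 1.** *In Theorem 1, suppose that $\operatorname{rank}A=\operatorname{rank}X_0=r$. Then local maximizers of (1) exist for all small $\delta$, and all of them converge to $X_0$ as $\delta\to0$.*

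*Proof.* Let $X$ be feasible, and let $s>0$ be the spectral norm of $X-X_0$. Compress $X$ to the singular spaces of $A$ together with a leading singular pair of $X-X_0$. The resulting matrix has order $r+1$, and the Schur complement of its first $r$ rows and columns is $s$. Its inverse thus has norm $O(1+1/s)$. It follows that $\sigma_{r+1}(X)\ge c\min(1,s)$, where $c>0$ depends only on $X_0$.

Fix $0<\epsilon<1$. For small $\delta$ and all $s\ge\epsilon$,
$$n-F_\delta(X)\ge(r+1)\,g(c\epsilon/\delta)>r\ge n-F_\delta(X_0).$$
So global maximizers exist and lie within $\epsilon$ of $X_0$. By Theorem 1, there are no other local maximizers. ∎

*Remark 1.* If $A$ is $r\times r$, Corollary 1 uses exactly $r(n_1+n_2-r)$ entries. The convergence theorem of [7] does not apply here, since $\mathcal N$ contains rank-one matrices.

*Remark 2.* Theorem 1 applies to any missing block of an arbitrary pattern, with the other entries held fixed. For an exceptional kernel, every local maximizer is therefore globally optimal over each missing block.

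*Remark 3.* The family (2) joins two familiar surrogates. As $\beta\to-2$, $\phi_\beta(x)$ tends to the indicator of $|x|<1$ for $|x|\neq1$, which gives the numerical rank. As $\beta\to\infty$, we have $2\ln z\,(1-\phi_\beta(x/\sqrt z))\to\ln(1+x^2)$, which gives the log-determinant.

## IV. Landscape Analysis

We now prove the converse of Theorem 1. The first lemma allows us to work with small matrices.

**Lemma 1.** *Let $\mathcal N=\{[Z'\ Z'']:Z'\in\mathcal N',\ Z''\in\mathcal N''\}$. If $\mathcal N'$ has a trap, so does $\mathcal N$. In particular, a pattern has a trap whenever one of its submatrices does.*

*Proof.* Let $O'$ be a trap for $\mathcal N'$, and use zero data in the additional columns. Appending $Z''$ adds $Z''Z''^T$ to $X'X'^T$. Thus $G([X'\ Z''])\ge G(X')$, with strict inequality unless $Z''=0$.

Let $O$ be the product of $O'$ and the open unit ball of $\mathcal N''$. The minimum of $G$ on $\bar O$ equals its minimum on $\bar O'$, and $G$ is strictly larger on the compact set $\partial O$. The better feasible point for $\mathcal N'$ remains feasible with $Z''=0$. Hence $O$ is a trap. Rows are treated by transposition. ∎

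### A. Rigidity of the kernel

**Lemma 2.** *If $\Omega_1$ has no trap, then there is $\kappa>0$ such that $h(t)+h(\kappa/t)=1$ for all $t>0$.*

*Proof.* Rescale so that $g(1)=1/2$, and put $\Phi(s)=g(s)+g(1/s)$ for $s\ge1$. Then $\Phi(1)=1$, and $\Phi(s)\to1$ as $s\to\infty$. We show that $\Phi\equiv1$.

Suppose first that $\Phi(s_1)>1$. Put $\ell=(1+\Phi(s_1))/2$, and let $a$ be the last point of $[1,s_1]$ with $\Phi(a)=\ell$. The matrix
$$\begin{bmatrix}a&x\\0&1/a\end{bmatrix}$$
has singular values $s$ and $1/s$, where $s$ increases from $a$ to $\infty$ with $|x|$. The interval $\{x:s<s_1\}$ is a well with minimum $\ell>1$. As $G\to1$ at infinity, this well is a trap.

Suppose next that $\ell=\min\Phi=\Phi(s_1)<1$. Consider
$$X_\epsilon(x)=\begin{bmatrix}1&x\\ \epsilon&1\end{bmatrix},\qquad \det X_\epsilon(x)=1-\epsilon x.$$
For $\epsilon=0$ and large $R$, the interval $(-R,0)$ is a well. It remains a well for small $\epsilon>0$. In it, $\sigma_1\sigma_2>1$, so $G>\Phi(\sigma_1)\ge\ell$.

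On the other hand, by continuity some $x\in(0,R)$ has $\sigma_1=s_1$. At this point $\sigma_1\sigma_2<1$, so $G<\Phi(s_1)=\ell$. The well is again a trap. ∎

One more observed row lets us shift the spectrum, and this determines the kernel.

**Lemma 3.** *If $\Omega_2$ has no trap, then $f$ is exceptional.*

*Proof.* For $\lambda\ge0$, the function
$$h_\lambda(t)=\frac{h(\lambda+t)-h(\lambda)}{1-h(\lambda)}$$
corresponds to another kernel satisfying Assumption 1. Let $G_\lambda$ be its objective.

Given a partial matrix $Y$ with pattern $\Omega_1$, replace its observed row $y^T$ with a $2\times2$ matrix $R$ such that $R^TR=\lambda I+yy^T$. The resulting matrix $X$ has pattern $\Omega_2$, and $X^TX=\lambda I+Y^TY$. Consequently,
$$G(X)=2h(\lambda)+(1-h(\lambda))\,G_\lambda(Y).$$
So $\Omega_1$ has no trap for $h_\lambda$. By Lemma 2, there is $\kappa(\lambda)>0$ with
$$h(\lambda+s)+h\big(\lambda+\kappa(\lambda)/s\big)=1+h(\lambda),\qquad s>0. \tag{7}$$

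Rescale so that $\kappa(0)=1$, which gives $h(1/t)=1-h(t)$. For $\lambda,t>0$ with $\lambda t<1$, substituting $s=1/t-\lambda$ into (7) yields the addition formula
$$h\Big(\lambda+\frac{\kappa(\lambda)\,t}{1-\lambda t}\Big)=h(\lambda)+h(t). \tag{8}$$
The right side is symmetric in $\lambda$ and $t$, and $h$ is injective. Thus the argument on the left is symmetric too, which means that
$$\frac{\kappa(\lambda)-\lambda^2-1}{\lambda}=\frac{\kappa(t)-t^2-1}{t}.$$
Any two values of $\lambda$ can be compared with the same small $t$. Hence $\kappa(\lambda)=\lambda^2+\beta\lambda+1$ for a constant $\beta$, and $\kappa(1)>0$ gives $\beta>-2$.

Being monotone, $h$ is differentiable at some $\lambda_0>0$. Letting $t\downarrow0$ in (8) with $\lambda=\lambda_0$ shows that $h(t)/t$ has a finite limit $c$. The same formula then shows that $h$ has right derivative $c/\kappa(\lambda)$ at every $\lambda>0$. A continuous function with a continuous right derivative is continuously differentiable. Therefore, $h'=c/\kappa$, which is (2). ∎

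### B. Matrix completion

**Lemma 4.** *The pattern $\Omega_3$ has a trap for every kernel.*

*Proof.* Choose $a$ with
$$g(2a)<2g(a)\le\sup g; \tag{9}$$
the point where $g(a)=1/2$ will do. Consider
$$X(x,y)=\begin{bmatrix}a&x&\epsilon\\ y&a&\epsilon\end{bmatrix}.$$
The singular values of $X(s,s)$ are $\sqrt{(a+s)^2+2\epsilon^2}$ and $|a-s|$. So $G(X(-a,-a))<2g(a)$ for small $\epsilon>0$.

On the line $x+y=0$, both singular values are at least $a$, and $G\ge2g(a)$. At infinity, $\liminf G\ge\sup g\ge2g(a)$. A large half-disc in $\{x+y<0\}$ is therefore a well. Its minimizer $X^-=X(x,y)$ satisfies $\sigma_2(X^-)<a$.

For $s\le a$, the nuclear norm of $X(s,s)$ is
$$\nu(s)=\sqrt{(a+s)^2+2\epsilon^2}+a-s,$$
which is strictly decreasing. The matrices $X(x,y)$ and $X(y,x)$ differ by permutations. By convexity, the nuclear norm of $X^-$ is at least $\nu((x+y)/2)\ge\nu(0)$.

Now take $s=a-\sigma_2(X^-)\in(0,a]$. Then $X(s,s)$ has the same second singular value as $X^-$ and a smaller nuclear norm. Its first singular value is thus smaller, and so is its value of $G$. ∎

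For $f=\phi_\beta$, put $\gamma(u)=h(e^u)$. By (2),
$$\gamma'(u)=\frac{c_\beta}{2\cosh u+\beta}. \tag{10}$$
In particular, $\gamma(u)+\gamma(-u)=1$, and $\gamma$ is strictly convex for $u<0$.

**Lemma 5.** *The pattern $\Omega_4$ has a trap for every kernel.*

*Proof.* Since $\Omega_4$ contains $\Omega_2$, Lemmas 1 and 3 let us assume that $f=\phi_\beta$. Choose $a<1$ with $g(a)>1/3$. Put $a$ on the diagonal and zeros below it.

Near $X=aI$, all singular values are below $1$ and have product $a^3$. Jensen's inequality for $\gamma$ gives $G(X)\ge3g(a)$. Equality requires $\|X\|_F^2=3a^2$, that is, $X=aI$. Thus $aI$ is a strict local minimizer, with value greater than $1$.

However, the completion
$$\begin{bmatrix}a&T&T^2/a\\0&a&T\\0&0&a\end{bmatrix}$$
is within $O(1/T)$ of the rank-one matrix with entries $a(T/a)^{j-i}$. Its value tends to $1$ as $T\to\infty$. ∎

**Lemma 6.** *Up to permutations, a connected pattern that is not a staircase contains $\Omega_3$ or its transpose. A connected staircase whose missing entries do not form a block contains $\Omega_4$.*

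*Proof.* Suppose that neither $\Omega_3$ nor its transpose occurs. The observed sets of any two rows are then nested or disjoint. By connectedness, there is only one maximal set, and it contains every column. Any two columns now share an observed row, so their observed sets are nested. Hence the pattern is a staircase.

In a connected staircase, let $O_1\supsetneq\dots\supsetneq O_l\ne\emptyset$ be the distinct observed sets of the columns. The set $O_1$ contains every row. If $l\le2$, the missing entries form a block. Otherwise, take columns with observed sets $O_1,O_2,O_3$, and one row from each of $O_1\setminus O_2$, $O_2\setminus O_3$, and $O_3$. This submatrix is $\Omega_4$. ∎

**Theorem 2.** *Let $f$ satisfy Assumption 1. Consider a connected pattern that has a missing entry and is not a hook. The pair $(f,\mathcal N)$ is benign if and only if $f$ is exceptional and the missing entries form a block. In every other case, there is a trap.*

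*Proof.* Sufficiency is Theorem 1. If the missing entries do not form a block, Lemmas 1 and 4–6 give a trap. If they do form a block, connectedness gives a fully observed row and a fully observed column. As the pattern is not a hook, there is a second such row or column. The pattern then contains $\Omega_2$ or its transpose, and Lemmas 1 and 3 give a trap unless $f$ is exceptional. ∎

**Corollary 2.** *For the kernels $e^{-x^2/2}$ and $1-\tanh(x^2/2)$, every connected pattern with a missing entry has a trap.*

*Proof.* For both kernels, $h(t)\sim t/2$ as $t\to0$. The identity in Lemma 2 would then force $f$ to decay like $x^{-2}$, which is false. So $\Omega_1$ has a trap, and the kernels are not exceptional. Lemma 1 covers the hooks, and Theorem 2 covers the other patterns. ∎

*Remark 4.* Connectedness cannot be dropped. Suppose that exactly one submatrix is observed. Shrinking a nonzero unobserved row or column decreases $G$, so zero filling is the only local minimizer, and it is global. This pattern is benign for every kernel.

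### C. General affine constraints

Remark 4 shows that some condition is also needed for general operators. We allow the unknown matrix to have additional rows and columns that are measured completely. This replaces $\mathcal N$ with
$$\mathcal N^{(k)}=\{\mathrm{diag}(Z,0_{k\times k}):Z\in\mathcal N\}.$$
The spherical section constant used in [7] is unchanged by this operation.

**Theorem 3.** *Let $f$ satisfy Assumption 1, and let $\mathcal N$ be any nonzero subspace of matrices. The pair $(f,\mathcal N^{(k)})$ is benign for all $k$ if and only if $f$ is exceptional and $\mathcal N$ is a block. Otherwise, $\mathcal N^{(k)}$ has a trap for all large $k$.*

The proof, given in Appendix A, reduces an arbitrary subspace to a subspace of $2\times2$ matrices. For generic operators with enough measurements, no additional rows or columns are needed.

**Proposition 1.** *Let $n_1=n_2=n$ and $4n^{3/2}\le m<n^2$. For almost every $\mathcal A$, there is a matrix $X_0$ that is the unique minimum-rank solution of its measurements, but for which (1) has a spurious local maximizer for every kernel and all sufficiently small $\delta$.*

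*Proof.* Let $k$ and $l$ be the least ranks of a nonzero matrix in $\mathcal N$ and in its complexification, so that $l\le k$. Considering matrices supported on $\lfloor m/n\rfloor+1$ columns gives $k\le m/n+1$. For almost every $\mathcal A$, a dimension count gives $l(2n-l)>m$. Hence $l>2\sqrt n$ and $k<2l-3$, and $j=\lfloor k/2\rfloor+1$ satisfies $j<l$.

Write a rank-$k$ element of $\mathcal N$ as $X_1-X_0$, where the two terms have ranks $j$ and $k-j$. Since $k-j<k/2$, the matrix $X_0$ is the unique minimum-rank solution.

The complex feasible matrices of rank at most $j$ form a bounded algebraic set. Otherwise, normalizing an unbounded sequence would give a nonzero null matrix of rank below $l$. A bounded complex algebraic set is finite. Therefore, on a small closed feasible ball around $X_1$, the rank is at least $j$, and on its boundary the rank is at least $j+1$.

By compactness, as $\delta\to0$, the function $n-F_\delta$ is at least $j-o(1)$ on the ball and at least $j+1-o(1)$ on its boundary. It is at most $j$ at $X_1$ and at most $j-1$ at $X_0$. So the ball contains a spurious local maximizer. ∎

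## V. Examples and Staircase Patterns

### A. One missing entry

For the Gaussian kernel, a direct calculation gives
$$F_1\!\left(\begin{bmatrix}a&x\\0&a\end{bmatrix}\right)=2e^{-a^2/2-x^2/4}\cosh\Big(\frac x4\sqrt{4a^2+x^2}\Big).$$
Its logarithm is $\ln2-a^2/2+(a^2-2)x^2/8+O(x^4)$. If $2\ln2<a^2<2$, then $x=0$ is a strict local maximizer with value below $1$.

Replace the observed zero with a small $\epsilon>0$. A local maximizer with value below $1$ persists, whereas the unique rank-one completion, at $x=a^2/\epsilon$, has value above $1$. By Theorem 1, the kernel $1/(1+x^2)$ has no spurious maximizer on the same data.

### B. The log-determinant

The unbounded limit in Remark 3 handles more patterns than any kernel does. The positive part of the next statement is closely related to the factorization of the Gaussian likelihood for monotone missing data [4].

**Proposition 2.** *On a connected pattern, $\ln\det(I+X^TX)$ has no spurious local minimizer for any data if and only if the pattern is a staircase.*

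*Proof.* The proofs of Lemmas 1 and 4 apply to $g(x)=\ln(1+x^2)$, which satisfies (9) for $a^2>2$. Together with Lemma 6, they give necessity.

For sufficiency, let $X$ be a stationary point. Then $Y=X(I+X^TX)^{-1}$ vanishes on the missing entries. Order the columns by decreasing observed sets. For every $Z\in\mathcal N$, the matrix $Y^TZ$ is strictly upper triangular, so
$$\det\big(I+X^T(X+Z)\big)=\det(I+X^TX)\det(I+Y^TZ)=\det(I+X^TX).$$
By the Cauchy–Binet formula and the Cauchy–Schwarz inequality, the square of the left side is at most
$$\det(I+X^TX)\,\det\big(I+(X+Z)^T(X+Z)\big).$$
Hence $X$ is a global minimizer. ∎

### C. Computational hardness

On a staircase, a minimum-rank completion can be found in polynomial time by linear algebra [21]. Smoothing can destroy this tractability, even with an exceptional kernel.

**Theorem 4.** *Let $f(x)=1/(1+x^2)$. There is an absolute constant $C$ for which it is NP-hard to approximate the supremum of $F_1$ over the completions of a rational partial matrix within additive error $n^{-C}$. This holds even when the missing entries are exactly the upper triangle, including the diagonal, of one square submatrix.*

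The proof is given in Appendix B.

## VI. Conclusion

In this work, the absence of spurious local maxima was shown to determine both the kernel and the constraints of a smoothed rank problem. The kernel must belong to the family (2), and the unknown part must be a block, in which case an eigenvalue problem gives the solution. Of the three kernels suggested in [7], only $1/(1+x^2)$ qualifies.

The classification has two limits. For hooks, we have a necessary condition on the kernel (Lemma 2) and a sufficient one (Theorem 1), but not a characterization. For general operators, the exact statement requires additional fully measured rows and columns. Moreover, the negative results concern worst-case data, and they do not imply that a continuation method will enter a trap.

## Appendix A: Proof of Theorem 3

If $\mathcal N$ is a block, so is $\mathcal N^{(k)}$, and sufficiency follows from Theorem 1.

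For necessity, fix $f$. Let $\mathcal T$ be the class of subspaces that have a trap after padding with some zero rows and columns. By Lemma 1, further padding preserves a trap. The class $\mathcal T$ is invariant under transposition and orthogonal changes of coordinates. It is also open: if bases of $\mathcal N_j$ converge to a basis of a member of $\mathcal T$, then $\mathcal N_j\in\mathcal T$ for large $j$.

*Step 1: If $P\mathcal NQ\in\mathcal T$ for invertible $P$ and $Q$, then $\mathcal N\in\mathcal T$.*

By transposition, polar decomposition, and scaling, it suffices to treat $P=I$ and $0\prec Q\preceq I$. Absorb the padding into $\mathcal N$, and extend $Q$ by an identity matrix. Suppose that $X_0+\mathcal NQ$ contains a trap, and put $R=(I-Q^2)^{1/2}$. For $Z\in\mathcal N$ and $T>0$,
$$\begin{bmatrix}X_0Q^{-1}+Z&0\\ TR&-TQ\end{bmatrix}\begin{bmatrix}Q&R\\ R&-Q\end{bmatrix}
=\begin{bmatrix}I&(X_0Q^{-1}+Z)R/T\\0&I\end{bmatrix}\begin{bmatrix}X_0+ZQ&0\\0&TI\end{bmatrix}.$$
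The second factor on the left is orthogonal. As $T\to\infty$, the first factor on the right tends to $I$. The value of $G$ at the leftmost matrix therefore tends to $G(X_0+ZQ)$ plus a constant, uniformly for bounded $Z$. For large $T$, this gives a trap for a padding of $\mathcal N$.

*Step 2: If a minor of $\mathcal N$ belongs to $\mathcal T$, so does $\mathcal N$.*

For subspaces $U\subset U'\subset\mathbb R^{n_2}$, define the *minor*
$$\mathcal N[U,U']=\{Z|_{U'\ominus U}:Z\in\mathcal N,\ ZU=0\}.$$
Use the orthogonal decomposition $U\oplus(U'\ominus U)\oplus U'^\perp$, and let $Q_\epsilon=\mathrm{diag}(I,\epsilon I,\epsilon^2I)$. Take a basis of the elements of $\mathcal N$ that vanish on $U'$. Extend it to a basis of those that vanish on $U$, and then to a basis of $\mathcal N$. Rescaling these basis elements shows that, as $\epsilon\to0$,
$$\mathcal NQ_\epsilon\to\mathcal N[0,U]\oplus\mathcal N[U,U']\oplus\mathcal N[U',\mathbb R^{n_2}],$$
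where the summands occupy disjoint columns. Lemma 1, openness, and Step 1 prove the claim.

Every nonzero subspace can be reduced to the space of all $1\times1$ matrices by taking a minor, transposing, and taking another minor. By Lemma 3, this proves the theorem when $f$ is not exceptional. From now on, $f=\phi_\beta$.

*Step 3: If every two-column minor of $\mathcal N$ is a block, then $\mathcal N$ is a block.*

For a complete flag $0=U_0\subset\dots\subset U_{n_2}=\mathbb R^{n_2}$, put
$$C_j=\mathcal N[U_{j-1},U_j]\subset\mathbb R^{n_1}.$$
Then $\sum_j\dim C_j=\dim\mathcal N$. Changing only $U_j$ affects only $C_j$ and $C_{j+1}$. Since $\mathcal N[U_{j-1},U_{j+1}]$ is a block, one of the following holds for a fixed subspace $C$.

- The pair $(C_j,C_{j+1})$ is $(C,C)$ for every choice of $U_j$.
- The pair is $(0,C)$ for one choice of $U_j$, and $(C,0)$ for all other choices.

Any two complete flags are joined by a sequence of changes of one subspace at a time. Thus the multiset of the $C_j$ does not depend on the flag.

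For a flag maximizing $\sum_jj\dim C_j$, the alternatives above show that $C_j\ne0$ implies $C_{j+1}=C_j$. The sequence is therefore $0,\dots,0,C,\dots,C$. If it has $q$ zeros, then $\mathcal NU_q=0$.

For every $v\ne0$, the subspace $\mathcal Nv$ is the first term for some flag, so it lies in $C$. Hence $\mathcal N$ is contained in the block with column space $C$ and row space $U_q^\perp$. The dimensions agree, which proves the claim.

*Step 4: Every subspace of $2\times2$ matrices that is not a block belongs to $\mathcal T$.*

Applying Step 3 to columns and then to rows, and using Step 2, shows that this step finishes the proof. Let $E_{ij}$ denote the matrix units. We use Step 1 to replace a subspace with an equivalent one, and openness to pass to limits.

- In dimension three, the subspace is the orthogonal complement of one matrix. Equivalent subspaces converge to $E_{21}^\perp$, the upper triangular matrices. This space belongs to $\mathcal T$ by Lemma 5.
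- In dimension two, the subspace contains an invertible matrix, since otherwise it would be a block. It is equivalent to $\mathrm{span}(I,M)$ with $M_{12}\ne0$. Conjugating by $\mathrm{diag}(1,\epsilon)$ gives the limit $\mathrm{span}(I,E_{12})$.
- In dimension one, the subspace is equivalent to $\mathrm{span}(I)$.

Up to equivalence, the last two spaces are the directions of the family
$$X(t,x)=\begin{bmatrix}1+t&x\\0&2(1-t)\end{bmatrix},$$
with $x$ free or with $x=0$, respectively.

An invertible $2\times2$ matrix has squared singular values $e^{u\pm s}$, where $e^u=|\det X|$ and $s\ge0$. Thus $G=\gamma(u+s)+\gamma(u-s)$. By (10), $G<1$ if and only if $|\det X|<1$. For fixed $|\det X|<1$, (10) also shows that $G$ increases strictly with $s$, and hence with $\|X\|_F$. Both statements are immediate for singular matrices.

Now $G(X(-1,0))<1$, while $G>1$ on the line $t=0$, and $\liminf G\ge1$ at infinity. The intersection of $\{t<0\}$ with a large ball is therefore a well. If $(t,x)$ is its minimizer, then $X(-t,x)$ has the same determinant and a smaller Frobenius norm. Its value of $G$ is smaller, so the well is a trap. ∎

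## Appendix B: Proof of Theorem 4

We first realize an arbitrary trace objective, and then encode the maximum independent set problem in it.

*Step 1: Realization.* A rational positive definite matrix can be written as $\Gamma\Gamma^T$, with $\Gamma$ rational and rectangular, in polynomial time. Indeed, take an $LDL^T$ factorization and write each pivot as $pq/q^2$. The binary expansion expresses $pq$ as a sum of $O(1+\log pq)$ integer squares.

Let $H$ be a rational symmetric $2k\times2k$ matrix of spectral norm at most $1$, and put $D_a=\mathrm{diag}(aI_k,I_k)$. Choose a rational $\Gamma$ with
$$I+\Gamma\Gamma^T=D_{5/3}(4I-H)D_{5/3}.$$
The right side has eigenvalues in $[3,125/9]$. So $\Gamma$ exists, and $\Gamma\Gamma^T\prec15I$. Consequently,
$$J=\frac1{16}\begin{bmatrix}I_{2k}&\Gamma\\ \Gamma^T&15I\end{bmatrix}$$
satisfies $0\prec J\prec I$. Choose a rational $N$ with $NN^T=J^{-1}-I$, and set
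$$X=[\,N\ \ EW\,],\qquad E=\begin{bmatrix}D_3\\0\end{bmatrix},\qquad W=\begin{bmatrix}I_k\\Z\end{bmatrix}.$$
The entries of the $k\times k$ matrix $Z$ on and above the diagonal are missing. Its other entries are observed zeros.

Up to the order of the rows, this is the setting of (4). We find
$$K(1)=\frac{D_5^2}{16},\qquad K(1)-K'(1)=E^TJ^2E=\frac{D_5(4I-H)D_5}{256}.$$
Let $\Pi$ be the orthogonal projector onto the range of $D_5W$. By (6),
$$F_1(X)=\text{const}+\tfrac1{16}\mathrm{tr}(\Pi H). \tag{11}$$
The constant is rational and can be computed by setting $Z=0$.

Let $\mathcal E_j=\mathrm{span}(e_j,e_{k+j})$. The range of $D_5W$ has an orthonormal basis with
$$w_j\in\mathcal E_1+\dots+\mathcal E_j,\qquad j=1,\dots,k. \tag{12}$$
Conversely, the matrix of a basis satisfying (12) has two upper triangular blocks $W_1$ and $W_2$. After an arbitrarily small perturbation, $W_1$ is invertible, and $Z=5W_2W_1^{-1}$ is feasible. Hence the supremum of $\mathrm{tr}(\Pi H)$ equals the maximum of $\sum_jw_j^THw_j$ over orthonormal systems satisfying (12).

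*Step 2: Encoding a graph.* Take a graph on $\{1,\dots,k\}$ with independence number $\alpha$. Write $i\to j$ when $i<j$ and $\{i,j\}$ is an edge. Let $H_0$ act as multiplication by $j$ on $\mathcal E_j$, and put
$$\lambda_j=1-\sum_{i:\,i\to j}(j-i).$$
Define $H$ by
$$2kH=H_0+\epsilon\sum_{i\to j}(j-i)(e_ie_j^T+e_je_i^T)+\epsilon^2\sum_j\lambda_je_je_j^T.$$
In what follows, $O(\cdot)$ hides fixed polynomials in $k$. The number $\epsilon$ is a sufficiently small inverse power of $k$, so that in particular $\|H\|\le1$.

For an orthonormal system satisfying (12), let $w_{ij}$ be the component of $w_j$ in $\mathcal E_i$. Put $a_{ij}=e_i^Tw_j$ and $\tau^2=\sum_{i<j}\|w_{ij}\|^2$. Expanding $V=2k\sum_jw_j^THw_j-\sum_jj$ gives
$$V=-\sum_{i<j}(j-i)\|w_{ij}\|^2+2\epsilon\sum_{i\to j}(j-i)a_{ij}a_{jj}+\epsilon^2\sum_j\lambda_ja_{jj}^2+O(\epsilon\tau^2). \tag{13}$$

At a maximizer, $V\ge0$, because the choice $w_j=e_{k+j}$ gives $V=0$. Then (13) implies $\tau=O(\epsilon)$. Orthonormality gives $\|w_{ii}\|^2=1-O(\epsilon^2)$ and, for $i<j$,
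$$\langle w_{ii},w_{ij}\rangle=-\sum_{l<i}\langle w_{li},w_{lj}\rangle=O(\epsilon^2).$$
Put $p_i=a_{ii}^2\in[0,1]$. Since $\mathcal E_i$ is a plane, these two estimates yield
$$|a_{ij}|\le\sqrt{1-p_i}\,\|w_{ij}\|+O(\epsilon^2).$$
Completing the square for each edge in (13), we obtain
$$\begin{aligned}
V&\le\epsilon^2\Big(\sum_{i\to j}(j-i)(1-p_i)p_j+\sum_j\lambda_jp_j\Big)+O(\epsilon^3)\\
&=\epsilon^2\Big(\sum_jp_j-\sum_{i\to j}(j-i)p_ip_j\Big)+O(\epsilon^3).
\end{aligned}$$
The last bracket is multilinear, so it is maximized at the indicator of a set of vertices. Deleting one endpoint of each edge inside that set shows that the bracket is at most $\alpha$.

Conversely, let $\mathcal I$ be a maximum independent set. Take
$$v_j=e_j+\epsilon\sum_{i:\,i\to j}e_i\quad(j\in\mathcal I),\qquad v_j=e_{k+j}\quad(j\notin\mathcal I).$$
The Gram matrix of these vectors is $I+O(\epsilon^2)$. Gram–Schmidt orthonormalization changes them by $O(\epsilon^2)$ and preserves (12). Substitution into (13) gives $V=\epsilon^2\alpha+O(\epsilon^3)$.

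Thus $\max V=\epsilon^2\alpha+O(\epsilon^3)$. By (11), an approximation of $\sup F_1$ with a suitable inverse polynomial error determines $\alpha$, which is NP-hard to compute. ∎

## References

[1] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] T. Cai, T. T. Cai, and A. Zhang, "Structured matrix completion with applications to genomic data integration," *J. Amer. Statist. Assoc.*, vol. 111, 2016.

[4] T. W. Anderson, "Maximum likelihood estimates for a multivariate normal distribution when some observations are missing," *J. Amer. Statist. Assoc.*, vol. 52, 1957.

[5] M. Fazel, H. Hindi, and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," in *Proc. Amer. Control Conf.*, 2003.

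[6] K. Mohan and M. Fazel, "Iterative reweighted algorithms for matrix rank minimization," *J. Mach. Learn. Res.*, vol. 13, 2012.

[7] M. Malek-Mohammadi, M. Babaie-Zadeh, A. Amini, and C. Jutten, "Recovery of low-rank matrices under affine constraints via a smoothed rank function," arXiv:1308.2293.

[8] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[9] M. Malek-Mohammadi, M. Babaie-Zadeh, and M. Skoglund, "Iterative concave rank approximation for recovering low-rank matrices," arXiv:1504.01158.

[10] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky, and C. Jutten, "Sparse recovery using smoothed $\ell^0$ (SL0): Convergence analysis," arXiv:1001.5073.

[11] C. Olsson, M. Carlsson, F. Andersson, and V. Larsson, "Non-convex rank/sparsity regularization and local minima," arXiv:1703.07171.

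[12] B. Xin and D. Wipf, "Exploring algorithmic limits of matrix rank minimization under affine constraints," arXiv:1406.2504.

[13] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," in *Proc. NIPS*, 2016.

[14] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[15] B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," in *Proc. AISTATS*, 2022.

[16] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, vol. 30, 1978.

[17] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM J. Numer. Anal.*, vol. 19, 1982.

[18] J. W. Demmel, "The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems," *SIAM J. Numer. Anal.*, vol. 24, 1987.

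[19] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Nat. Acad. Sci. USA*, vol. 35, 1949.

[20] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[21] H. J. Woerdeman, "Minimal rank completions for block matrices," *Linear Algebra Appl.*, vol. 121, 1989.
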